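# Missed cones in direct search: orthogonal polls are universally optimal among minimal and maximal positive bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nonsmooth or constrained point, the directions that a direct search method needs to find form an open convex cone. The orthogonal polls of OrthoMADS have been justified by the cosine measure, which takes only circular cones into account. This paper shows that they are optimal for convex cones of every shape. If an open convex cone in $\mathbb{R}^n$ contains none of the $2n$ directions of an orthogonal poll, then every minimal or maximal positive basis has a congruent copy with no direction in that cone. Among these bases, the orthogonal one therefore has the smallest missed cones in every orthogonally invariant measure of size. It is also the unique maximizer of the descent rate that can be guaranteed, over all orientations, at any unconstrained point of a locally Lipschitz function where its own guarantee is positive. The proof rests on an exact criterion, in terms of singular values, for a maximal positive basis to miss a cone. Positive bases of intermediate size are not treated.

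**Key words.** direct search, positive bases, orthogonal directions, cosine measure, nonsmooth optimization, convex cones, Euler–Jacobi formula

**AMS subject classifications.** 90C56, 49J52, 52A20, 15A18

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega} f(x),$$

where $f$ is locally Lipschitz, $\Omega\subseteq\mathbb{R}^n$, and no derivatives are available. A direct search method explores the neighborhood of a feasible point $x$ along the directions of a finite set $D$, the *poll*. In the analysis of mesh adaptive direct search (MADS) [4], the useful directions are those of

$$K=\{d\in T^H_\Omega(x):\ f^\circ(x;d)<0\},\tag{1}$$

where $T^H_\Omega(x)$ is the hypertangent cone and $f^\circ$ is the Clarke derivative [6]. This set is an open convex cone. If $D$ meets it, then the poll finds a better feasible point for every sufficiently small step.

The cone (1) is unknown, so one wants a poll that leaves only small convex cones empty. Abramson, Audet, Dennis, and Le Digabel [1] introduced OrthoMADS for this reason. It polls an orthogonal basis and its negative, and its authors describe the resulting missed cones as "minimal in a reasonable measure." That measure is the cosine measure [11],

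$$\operatorname{cm}(D)=\min_{\|v\|=1}\ \max_{d\in D}\ \frac{v^Td}{\|d\|}.\tag{2}$$

Nævdal [14] proved that orthogonal polls maximize (2) among maximal positive bases, and that regular simplices do so among minimal ones. Larger sets and intermediate sizes are studied in [8] and [10].

All of these results concern circular cones, since (2) is the cosine of the half-angle of the widest circular cone that $D$ misses. This is the right quantity for a smooth unconstrained problem. For the problems that MADS was designed to solve, however, the cone (1) can have any convex shape, and a circular cone says little about it. Example 4.4 gives a convex cone that is missed by an orthogonal poll and contains almost half of all directions, while the widest missed circular cone contains about 16% of them in high dimension. One might therefore expect the best poll to depend on the shape of (1).

The purpose of this paper is to show that it does not, among the two kinds of positive bases used in [4]. *Every open convex cone missed by an orthogonal poll is also missed by a congruent copy of any minimal or maximal positive basis.* Equivalently, if one of these bases is certain to meet (1) however it is oriented, then every orthogonal poll meets (1). The statement holds in every dimension, with no loss of constants and no symmetry assumption on the cone. To our knowledge it is the first optimality result for polls that covers all convex cones.

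We also obtain an exact test for whether a given maximal positive basis can miss a given cone, and a description of all the convex cones that orthogonal polls can miss. Finally, we extend (2) to nonsmooth functions and show that, whenever the orthogonal poll has a positive value, it is the unique maximizer among minimal and maximal positive bases.

One ingredient comes from other work. The matrix scaling of section 3.4 goes back to Marshall and Olkin [12]. The idea of averaging over all sign patterns of this scaling, with positive weights supplied by the Euler–Jacobi formula, is due to Martínez and Ortega-Moreno [13], who used it for the polarization problem. Proposition 3.7 is a weighted matrix form of their identity, and we include its proof.

The paper is organized as follows. Section 2 restates the problem in terms of dual cones. Section 3 proves the test and the main theorem. Section 4 gives consequences and examples, and section 5 discusses what remains open.

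**Notation.** Throughout, $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the largest singular value of a matrix, and $\|\cdot\|_*$ is the sum of the singular values. The orthogonal group is $O(n)$, the closed unit ball is $\mathbb{B}$, the coordinate vectors are $e_1,\dots,e_n$, and $e$ is their sum. A matrix is identified with its set of columns, and $D_\oplus=[I\ \ -I]$.

## 2. Polls and their missed cones

A positive basis of $\mathbb{R}^n$ has between $n+1$ and $2n$ elements. A *minimal* one has $n+1$ elements, any $n$ of which are linearly independent. A *maximal* one has $2n$ elements and, up to their lengths, is of the form $[B\ \ -B]$ with $B$ nonsingular [3, 7]. An *orthogonal poll* is a maximal positive basis for which the columns of $B$ are mutually orthogonal. Lengths play no role in what follows.

The letter $K$ always denotes a nonempty open convex cone that does not contain the origin. A set $D$ *misses* $K$ if $D\cap K=\emptyset$. It *can miss* $K$ if $QD$ misses $K$ for some $Q\in O(n)$.

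The dual cone $K^*=\{q:q^Tx\ge0\text{ for all }x\in K\}$ is closed, convex, pointed, and different from $\{0\}$. The letter $L$ always denotes a cone with these four properties. We call $L$ *acute* if $q^Tq'>0$ for all nonzero $q,q'\in L$.

Let $B=[b_1\ \cdots\ b_n]$ be a basis, and let $c_1,\dots,c_n$ be the dual basis, so that $b_i^Tc_j=\delta_{ij}$. We say that $B$ *can cut* $L$ if there is a $Q\in O(n)$ such that each hyperplane $(Qb_j)^\perp$ contains a nonzero vector of $L$. A basis that can cut $L$ can cut every larger cone.

**Lemma 2.1.** *The set $[B\ \ -B]$ can miss $K$ if and only if $B$ can cut $K^*$. In that case $[B\ \ -B\ \ d_0]$ can miss $K$ for every $d_0\in\mathbb{R}^n$.*

*Proof.* By separation, $b\notin K$ if and only if $q^Tb\le0$ for some nonzero $q\in K^*$. Thus both $b$ and $-b$ lie outside $K$ if and only if $q^Tb\le0\le q'^Tb$ for some nonzero $q,q'\in K^*$. Since $K^*$ is pointed, the segment $[q,q']$ avoids the origin, so this is equivalent to $b^\perp$ containing a nonzero vector of $K^*$.

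If $Q[B\ \ -B]$ misses $K$, then so does $-Q[B\ \ -B]$. The vectors $Qd_0$ and $-Qd_0$ cannot both belong to $K$, because $K$ is convex and excludes the origin. ∎

The next lemma disposes of wide cones.

**Lemma 2.2.** *Let $i\ne j$, and let $\theta\le\pi/2$ be the angle between the lines spanned by $c_i$ and $c_j$. If $L$ contains two nonzero vectors at an angle of at least $\theta$, then $B$ can cut $L$. In particular, every basis can cut a cone that is not acute.*

*Proof.* An orthogonal transformation takes $c_i$ and one of $\pm c_j$ into $L$. The vector $c_j$ is orthogonal to $b_i$, and $c_i$ is orthogonal to every other column of $B$. ∎

## 3. The universal optimality of orthogonal polls

The proof has four steps. First, we attach a number $\rho_B(L)$ to a basis and a cone (section 3.1). Second, we show that $B$ can cut $L$ exactly when this number is at least 2 (sections 3.2 and 3.3). Third, we show that any basis can be rescaled at random so that its inverse Gram matrix has mean $I$ and a prescribed eigenvector (section 3.4). Finally, this rescaling transfers the inequality $\rho\ge2$ from the coordinate basis to an arbitrary one (section 3.5).

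### 3.1. The ratio $\rho_B(L)$

Let $\mathcal{X}_B(L)$ be the set of nonzero matrices

$$X=\sum_{j=1}^n q_jb_j^T,\qquad q_j\in L\cup(-L).\tag{3}$$

We call the vectors $q_j=Xc_j$ the *coefficients* of $X$. Define

$$\rho_B(L)=\max_{X\in\mathcal{X}_B(L)}\frac{\|X\|_*}{\|X\|}.$$

The maximum is attained, since $\mathcal{X}_B(L)\cup\{0\}$ is a closed cone.We will twice shrink a cone continuously to a ray. Given nonzero $p_1,\dots,p_m\in L$, choose a linear functional that is positive on $L\setminus\{0\}$, and scale each $p_i$ so that the functional equals 1 there. Let $P$ be their convex hull, and let $L_t$ be the cone generated by

$$P_t=(1-t)p_1+tP,\qquad 0\le t\le1.\tag{4}$$

These are subcones of $L$ that increase with $t$, and $L_0$ is a ray.

**Lemma 3.1.** *If $\rho_B(L)\ge2$, then $L$ has a subcone $L'$ with $\rho_B(L')=2$.*

*Proof.* Apply (4) to the nonzero coefficients of a maximizer, with their signs chosen to put them in $L$. Then $\rho_B(L_1)\ge2$. Also $\rho_B(L_0)=1$, since every matrix of $\mathcal{X}_B(L_0)$ has rank one. Up to positive multiples, the elements of $\mathcal{X}_B(L_t)$ are

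$$\sum_j\lambda_j\big((1-t)p_1+tr_j\big)b_j^T,\qquad \|\lambda\|=1,\quad r_j\in P.$$

These matrices never vanish, and the parameters $(\lambda,r)$ range over a compact set independent of $t$. Hence $\rho_B(L_t)$ is continuous in $t$ and takes the value 2. ∎

### 3.2. From a missed cone to a matrix

The idea is to shrink the dual cone until it can only just be cut. The poll is then locked in place, and this produces a symmetric matrix.

**Proposition 3.2.** *If $B$ can cut $L$, then $\rho_B(L)\ge2$.*

*Proof.* Apply (4) to nonzero vectors in which the $n$ hyperplanes meet $L$. Then $B$ can cut $L_1$. It cannot cut $L_0$, because no nonzero vector is orthogonal to a basis. By compactness of $O(n)$ and $P$, there is a least $t>0$ such that $B$ can cut $L_t$. Choose $Q\in O(n)$ and $r_1,\dots,r_n\in P_t$ with $r_j^TQb_j=0$ for all $j$.

Consider the map $F:O(n)\to\mathbb{R}^n$ given by $F(W)=(r_j^TWb_j)_j$, and suppose that its derivative at $Q$ is surjective. By the implicit function theorem, the equations

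$$\big((1-s)p_1+sr_j\big)^TWb_j=0,\qquad j=1,\dots,n,$$

then have a solution $W\in O(n)$ for some $s<1$. Since $(1-s)p_1+sr_j\in P_{st}$, this contradicts the choice of $t$.

The derivative is therefore not surjective. Hence there is a $\lambda\ne0$ such that $\sum_j\lambda_jr_j^TAQb_j=0$ for every skew-symmetric $A$. This says that

$$Y=\sum_j\lambda_jr_j(Qb_j)^T$$

is symmetric. It is nonzero, and its trace is $\sum_j\lambda_jr_j^TQb_j=0$. Its positive eigenvalues thus sum to $\|Y\|_*/2$, as do the absolute values of its negative eigenvalues. It follows that $\|Y\|_*\ge2\|Y\|$. The matrix $YQ$ belongs to $\mathcal{X}_B(L)$ and has the same singular values as $Y$. ∎

### 3.3. From a matrix to a missed cone

For the converse, we read off the orientation of the poll from a maximizer of the ratio. The value 2 is special because it turns the first-order optimality condition into a Householder reflection.

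**Lemma 3.3.** *Suppose that $\rho_B(L)=2$ is attained at a matrix $X$ of the form (3), and that $\|X\|=1$ is a simple singular value. Let $u,v$ be unit vectors with $Xv=u$. Let $X=Q_0S$ be any polar decomposition, with $Q_0\in O(n)$ and $S=(X^TX)^{1/2}$, and put*

$$Q=Q_0(I-2vv^T).$$

*Then, for every $j$ and every sign $\varepsilon$ such that $q_j\in\varepsilon L$,*

$$q_j^TQb_j=0\qquad\text{and}\qquad q^TQb_j\le0\quad\text{for all }q\in\varepsilon L.\tag{5}$$

*In particular, $B$ can cut $L$.*

*Proof.* We have $Sv=v$ and $Q_0v=u$, so $Q=Q_0-2uv^T$. Let $Z$ be a matrix such that $X+\tau Z\in\mathcal{X}_B(L)$ for small $\tau>0$. Since the largest singular value is simple,

$$2+\tau\operatorname{tr}(Q_0^TZ)\le\|X+\tau Z\|_*\le2\|X+\tau Z\|=2+2\tau\,u^TZv+o(\tau).$$

Hence $\operatorname{tr}(Q^TZ)\le0$. The choices $Z=qb_j^T$ with $q\in\varepsilon L$, and $Z=-q_jb_j^T$, give (5).

If $q_j\ne0$, then $\varepsilon q_j$ is a nonzero vector of $L$ orthogonal to $Qb_j$. If $q_j=0$, then (5) holds for both signs, and all of $L$ is orthogonal to $Qb_j$. ∎

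When the ratio equals 2 and the largest singular value is not simple, the matrix has rank two.

**Lemma 3.4.** *Suppose that $L$ is acute and that some $X\in\mathcal{X}_B(L)$ has singular values $1,1,0,\dots,0$. Then $B$ can cut $L$, and the columns of $B$ are not mutually orthogonal.*

*Proof.* The range of $X$ is a plane spanned by the coefficients $q_j$. It meets $L$ in a sector of some angle $\theta\in(0,\pi/2)$. Let $a$ be the unit bisector of this sector, let $a'$ be a unit vector of the plane orthogonal to $a$, and put $\tau=\tan(\theta/2)<1$. Each $q_j$ lies in the sector or its negative, so

$$a'^Tq_j=\tau\lambda_j\,a^Tq_j\quad\text{for some }\lambda_j\in[-1,1].$$

Define $H=\sum_j\lambda_jb_jc_j^T$. From $q_j=Xc_j$ and $\sum_jb_jc_j^T=I$ we get $X^Ta'=\tau HX^Ta$. Both $X^Ta$ and $X^Ta'$ are unit vectors, so $\|H\|\ge1/\tau>1$. This is impossible if the $b_j$ are mutually orthogonal.

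Choose a unit vector $y$ such that $z=H^Ty$ has norm at least $1/\tau$. Then $b_j^T(z-\lambda_jy)=0$ for every $j$. Thus each hyperplane $b_j^\perp$ meets the segment $[z-y,z+y]$, which does not contain the origin. The angle $\phi$ between its endpoints satisfies

$$\cos\phi=\frac{\|z\|^2-1}{\|z-y\|\,\|z+y\|}\ge\frac{\|z\|^2-1}{\|z\|^2+1}\ge\frac{1-\tau^2}{1+\tau^2}=\cos\theta.$$

An orthogonal transformation therefore takes the segment into $L$. ∎

**Proposition 3.5.** *If $\rho_B(L)\ge2$, then $B$ can cut $L$.*

*Proof.* By Lemma 2.2 we may assume that $L$ is acute. By Lemma 3.1 we may pass to a subcone with $\rho_B(L)=2$. A maximizer of norm 1 then satisfies the hypothesis of Lemma 3.3 or that of Lemma 3.4. ∎

Together with Lemma 2.1 and Proposition 3.2, this gives the exact test.

**Theorem 3.6.** *The maximal positive basis $[B\ \ -B]$ can miss $K$ if and only if there are vectors $q_j\in K^*\cup(-K^*)$, not all zero, such that the singular values $s_1\ge\dots\ge s_n$ of $\sum_jq_jb_j^T$ satisfy*

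$$s_1\le s_2+\dots+s_n.$$

### 3.4. Rescaling a basis

We use the following case of the Euler–Jacobi formula [9, Chapter 5, section 2]. Let $F_1,\dots,F_m$ be polynomials of degree 2 on $\mathbb{C}^m$ whose quadratic parts have no common zero other than the origin. By Bézout's theorem they have $2^m$ common zeros, counted with multiplicity. If these zeros are distinct, then

$$\sum_{x:\,F(x)=0}\frac{g(x)}{\det F'(x)}=0\quad\text{for every polynomial $g$ of degree at most }m-1.\tag{6}$$

**Proposition 3.7.** *Let $R$ be a positive definite $m\times m$ matrix, and let $v\in\mathbb{R}^m$ have positive entries. There is a random nonsingular diagonal matrix $T$, taking finitely many values, such that $N=TRT$ satisfies*

$$Nv=v\qquad\text{and}\qquad\mathbb{E}\,N^{-1}=I.$$

*Proof.* Consider the equations

$$F_i(x)=x_i(Rx)_i-v_i^2=0,\qquad i=1,\dots,m.\tag{7}$$

In each open orthant of $\mathbb{R}^m$, the function $\frac12x^TRx-\sum_iv_i^2\log|x_i|$ has a minimizer, and this minimizer solves (7). We thus have $2^m$ distinct real solutions.

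If $x\in\mathbb{C}^m$ satisfies $x_i(Rx)_i=0$ for all $i$, then one of the two factors vanishes for each $i$. Hence $\bar x^TRx=0$ and $x=0$. The solutions just found are therefore all the complex solutions, and (6) applies.

At a solution,

$$\det F'(x)=\frac{x_1\cdots x_m}{\mu(x)},\qquad\text{where}\quad\mu(x)=\frac1{\det\big(R+\operatorname{diag}(v_i^2/x_i^2)\big)}>0.$$

Choose a solution $x$ at random with probability proportional to $\mu(x)$. For $i\ne j$, formula (6) with $g(x)=\prod_{l\ne i,j}x_l$ gives

$$\mathbb{E}\,\frac1{x_ix_j}=0.\tag{8}$$

Put $T=\operatorname{diag}(x_i/v_i)$. Then (7) says that $Nv=v$. The $(i,j)$ entry of $N^{-1}$ is $v_iv_j(R^{-1})_{ij}/(x_ix_j)$, so $\mathbb{E}N^{-1}$ is diagonal by (8). It also fixes $v$, whose entries are nonzero. Hence it is the identity. ∎

### 3.5. Comparison with the orthogonal poll

We can now pass from the coordinate basis to any other. The last sentence of the next proposition is needed only in section 4.

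**Proposition 3.8.** *Let $L$ be acute, let $B$ be a basis, and let $X\in\mathcal{X}_I(L)$ satisfy $\|X\|_*\ge2\|X\|$. Then some $X'\in\mathcal{X}_B(L)$ satisfies $\|X'\|_*=2\|X'\|$. If $X$ is nonsingular and the columns of $B$ are not mutually orthogonal, then every coefficient of $X'$ can be taken in the interior of $L$ or of $-L$.*

*Proof.* Normalize $\|X\|=1$, and change the signs of the columns $q_j$ of $X$ so that they lie in $L$. Delete the zero columns of $X$ and the corresponding columns of $B$. This leaves two $n\times m$ matrices $\bar X$ and $\bar B$.

Since $L$ is acute, $\bar X^T\bar X$ has positive entries. By Perron's theorem it has a unit eigenvector $v$ with positive entries and eigenvalue 1. The unit vector $u=\bar Xv$ then belongs to $L$, and

$$\bar X=uv^T+E,\qquad Ev=0,\qquad E^Tu=0,\qquad\|E\|_*=\|X\|_*-1\ge1.$$

Apply Proposition 3.7 to $R=\bar B^T\bar B$ and $v$. For $s>0$ we have $\sqrt s\ge(3-1/s)/2$, with equality only at $s=1$. Hence

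$$N^{1/2}\succeq\tfrac12(3I-N^{-1}).\tag{9}$$

Write $|E|=(E^TE)^{1/2}$. The matrices $EN^{1/2}$ and $|E|N^{1/2}$ have the same nonzero singular values, so

$$\mathbb{E}\,\|EN^{1/2}\|_*\ge\mathbb{E}\operatorname{tr}\big(|E|N^{1/2}\big)\ge\tfrac12\operatorname{tr}\big(|E|(3I-\mathbb{E}N^{-1})\big)=\|E\|_*\ge1.\tag{10}$$

Fix a value of $T$ for which $\|EN^{1/2}\|_*$ is largest, and let $\kappa\in(0,1]$ be the reciprocal of this norm.

The columns of $Y=uv^T+\kappa E$ are

$$\kappa q_j+(1-\kappa)v_ju,\tag{11}$$

and they lie in $L$. Since $T$ is diagonal, $X'=YT\bar B^T$ is of the form (3). Moreover $X'X'^T=YNY^T$, so the nonzero singular values of $X'$ are those of

$$YN^{1/2}=uv^T+\kappa EN^{1/2}.$$

Because $N^{1/2}v=v$, the two terms on the right have orthogonal row spaces and orthogonal column spaces. The singular values are therefore 1 together with those of $\kappa EN^{1/2}$, which sum to 1. Thus $\|X'\|=1$ and $\|X'\|_*=2$.

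Under the additional hypotheses, $m=n$, the matrix $|E|$ is positive definite on $v^\perp$, and $N\ne I$ because $R$ is not diagonal. The difference between the two sides of (9) is then a nonzero positive semidefinite matrix that annihilates $v$. Hence the second inequality in (10) is strict, and $\kappa<1$. The vector $u$ is a positive combination of $n$ independent vectors of $L$, so it is interior to $L$. The same is then true of the vectors (11). ∎

The main result follows.

**Theorem 3.9.** *Let $K\subset\mathbb{R}^n$ be an open convex cone missed by an orthogonal poll. For any vectors $b_1,\dots,b_n,d_0\in\mathbb{R}^n$, there is a $Q\in O(n)$ such that none of*

$$\pm Qb_1,\ \dots,\ \pm Qb_n,\ Qd_0$$

*belongs to $K$. In particular, every minimal and every maximal positive basis can miss $K$.*

*Proof.* Let $L=K^*$. If the $b_j$ are linearly dependent, an orthogonal transformation takes them all into $q^\perp$ for some nonzero $q\in L$. This hyperplane misses $K$, and changing the sign of the transformation if necessary also keeps $d_0$ outside $K$.

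Now let the $b_j$ form a basis $B$. By Lemma 2.1 it suffices to show that $B$ can cut $L$. If $L$ is not acute, this is Lemma 2.2. If $L$ is acute, then Lemma 2.1 and Proposition 3.2 give $\rho_I(L)\ge2$. Proposition 3.8 gives $\rho_B(L)\ge2$, and Proposition 3.5 completes the proof. ∎

## 4. Consequences and examples

Let $\nu$ be any real function of open convex cones that is invariant under $O(n)$, such as solid angle, angular diameter, or angular inradius. Theorem 3.9 gives

$$\sup\{\nu(K):D_\oplus\text{ misses }K\}\ \le\ \sup\{\nu(K):D\text{ misses }K\}$$

for every minimal or maximal positive basis $D$. The angular inradius corresponds to the cosine measure.

The theorem also controls the rate of descent. For a nonempty compact convex set $G\subset\mathbb{R}^n$, define

$$\varphi_G(d)=\min_{g\in G}g^Td,\qquad\operatorname{cm}_G(D)=\min_{Q\in O(n)}\ \max_{d\in D}\ \frac{\varphi_G(Qd)}{\|d\|}.$$

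If $G$ is the negative of the Clarke subdifferential of $f$ at $x$, then $\varphi_G(d)=-f^\circ(x;d)$. In that case $\operatorname{cm}_G(D)$ is the descent rate that the best poll direction is certain to achieve, whatever the orientation of the poll. If $G$ is a single unit vector, it is the cosine measure (2).

**Theorem 4.1.** *For every such $G$ and every minimal or maximal positive basis $D$,*

$$\operatorname{cm}_G(D)\le\max\{\operatorname{cm}_G(D_\oplus),\,0\}.$$

*If $\operatorname{cm}_G(D_\oplus)>0$, equality holds only when $D$ is an orthogonal poll.*

*Proof.* For $s\ge0$, the set $K_s=\{d:\varphi_G(d)>s\|d\|\}$ is an open convex cone, possibly empty. A set $D$ can miss it if and only if $\operatorname{cm}_G(D)\le s$. The inequality follows from Theorem 3.9 applied to $K_t$, where $t=\max\{\operatorname{cm}_G(D_\oplus),0\}$.

Now let $t>0$, and suppose that $D$ is not an orthogonal poll. Up to lengths, $D$ is then contained in a set $[B\ \ -B\ \ d_0]$, where $B$ is a basis whose columns are not mutually orthogonal.

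Two orthogonal polls with no common direction supply two distinct unit vectors at which $\varphi_G\ge t$. Their sum lies in $K_t$, so $K_t$ is nonempty. For $0<s\le t$, the cone $L(s)=K_s^*$ is generated by $G+s\mathbb{B}$. Any finite subset of the interior of $L(t)$ lies in $L(s)$ for some $s<t$. By Lemma 2.1, it suffices to show that $B$ can cut such an $L(s)$.

If $L(t)$ is not acute, its interior contains pairs of vectors at every angle less than $\pi/2$. The dual basis of $B$ has a pair that is not orthogonal, so Lemma 2.2 applies to some $L(s)$ with $s<t$.

Suppose then that $L=L(t)$ is acute. Proposition 3.2 gives $\rho_I(L)\ge2$. If this inequality were strict, we could perturb the columns of a maximizer into the interior of $\pm L$. That would give $\rho_I(L(s))\ge2$ for some $s<t$, and hence $\operatorname{cm}_G(D_\oplus)\le s$, which is false. Thus $\rho_I(L)=2$.

Let $X$ be a maximizer of norm 1, with the signs of its columns $q_j$ chosen to put them in $L$. By Lemma 3.4 its largest singular value is simple, so Lemma 3.3 applies. No $q_j$ vanishes, since $Qe_j$ cannot be orthogonal to the full-dimensional cone $L$. By (5), $Qe_j$ is an outward unit normal to $L$ at $q_j$. This normal is unique, because $q_j$ lies in a ball of positive radius contained in $L$.

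We claim that $X$ is nonsingular. If $Xz=0$ for a unit vector $z$, then $Q_0(I-2zz^T)$ is another polar factor of $X$. Using it in Lemma 3.3 gives a different unit normal at $q_j$ whenever $z_j\ne0$, which is a contradiction.

The last assertion of Proposition 3.8 now gives $\rho_B(L(s))\ge2$ for some $s<t$, and Proposition 3.5 finishes the proof. ∎

The same tools describe all the convex cones that an orthogonal poll can miss. Let $\mathcal{M}$ be the set of symmetric $n\times n$ matrices with zero diagonal, nonnegative entries, and exactly one positive eigenvalue. For $M\in\mathcal{M}$, put

$$K_M=\{x:\ (Mx)_j>0\text{ for every $j$ with }Me_j\ne0\}.$$

**Theorem 4.2.** *An orthogonal poll can miss $K$ if and only if $K\subseteq WK_M$ for some $W\in O(n)$ and $M\in\mathcal{M}$.*

*Proof.* The set $D_\oplus$ misses $K_M$. Indeed, if $Me_j\ne0$, then $\pm e_j$ violates the $j$th inequality, and if $Me_j=0$, it violates all of them.

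Conversely, suppose that $D_\oplus$ can miss $K$. If $K^*$ is not acute, it contains two orthogonal unit vectors, and we take $M=e_1e_2^T+e_2e_1^T$.

Otherwise, Proposition 3.2 and Lemma 3.1 give an acute cone $L\subseteq K^*$ with $\rho_I(L)=2$. Take a maximizer $X$ of norm 1 with columns $q_j\in L$. By Lemma 3.4, Lemma 3.3 applies. Put

$$M=-Q^TX=2vv^T-S.$$

This matrix is symmetric. It has the eigenvalue 1 on $v$ and is negative semidefinite on $v^\perp$. Its entries are $M_{ij}=-q_j^TQe_i$, so by (5) they are nonnegative and vanish on the diagonal. Thus $M\in\mathcal{M}$. Every $x\in K$ satisfies $q_j^Tx>0$ whenever $q_j\ne0$, and hence $K\subseteq-QK_M$. ∎

We close this section with three examples.

**Example 4.3 (a nonsmooth valley).** Write $x=(x_1,y)$ with $y\in\mathbb{R}^{n-1}$, and let $f(x)=\|Ay\|-x_1$. At the origin the descent cone is $K=\{x:x_1>\|Ay\|\}$. The set $K\cup(-K)$ is where the quadratic form $x_1^2-\|Ay\|^2$ is positive. Every quadratic form has constant diagonal in some orthonormal basis, so an orthogonal poll can miss $K$ exactly when $\operatorname{tr}(A^TA)\ge1$.

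If $\operatorname{tr}(A^TA)<1$, every orthogonal poll therefore contains a descent direction. If $\operatorname{tr}(A^TA)\ge1$, Theorem 3.9 shows that no minimal or maximal positive basis has this guarantee, even one designed with knowledge of the singular values of $A$. The choice $A=I/\sqrt{n-1}$ recovers the bound $\operatorname{cm}(D)\le1/\sqrt n$.

**Example 4.4 (a large missed cone).** For $M=ee^T-I$ we have $K_M=\{x:e^Tx>\max_jx_j\}$. For a standard Gaussian vector $x$, the sum $e^Tx$ has standard deviation $\sqrt n$, whereas $\max_jx_j$ is of order $\sqrt{\log n}$. The fraction of all directions that lie in $K_M$ therefore tends to $1/2$. By Theorem 3.9, every minimal or maximal positive basis misses a congruent cone. In contrast, the widest circular cone missed by $D_\oplus$ is $\{x:e^Tx>\|x\|\}$, whose fraction tends to $0.1586\ldots$.

**Example 4.5 (convexity is needed).** Let $n\ge3$, and consider the nonconvex open cone $\{x:|x_1|<\|x\|/\sqrt n\}$. It is missed by an orthogonal poll whose unit directions all have $|x_1|=1/\sqrt n$. Now take $n$ equally spaced lines in a plane. In every orientation, one of them has a unit direction with $|x_1|\le\sin(\pi/2n)<1/\sqrt n$. A small perturbation of these lines gives a maximal positive basis that still meets the cone in every orientation. With $G=[-e_1,e_1]$, the same example shows that the maximum with 0 cannot be dropped from Theorem 4.1.

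## 5. Discussion

Orthogonal directions were adopted in [1] to keep the cones of missed directions small. Theorem 3.9 shows that, among minimal and maximal positive bases, this choice is best for every open convex cone. The comparison includes both versions of LTMADS [4] and the rotated simplices of [2]. Theorem 4.1 adds that the choice is strictly best at unconstrained points where it guarantees a positive descent rate. Within this class, knowing the shape of the descent cone without knowing its orientation is thus of no help in designing a poll with a better guarantee.

The results concern one poll, small steps, and the worst orientation. They do not remove the need to vary the poll, since every basis considered here can miss the cones of Theorem 4.2.

Two questions are not settled here. The first is whether Theorem 3.9 holds for positive bases of intermediate size, or even for arbitrary sets of $2n$ directions. For circular cones, the latter is the problem of covering the sphere by $2n$ equal caps [5]. The second is whether a uniformly oriented orthogonal poll also has the highest *probability*, among maximal positive bases, of meeting each convex cone.

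## References

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel, *OrthoMADS: A deterministic MADS instance with orthogonal directions*, SIAM J. Optim., 20 (2009), pp. 948–966.

[2] P. Alberto, F. Nogueira, H. Rocha, and L. N. Vicente, *Pattern search methods for user-provided points: Application to molecular geometry problems*, SIAM J. Optim., 14 (2004), pp. 1216–1236.

[3] C. Audet, *A short proof on the cardinality of maximal positive bases*, Optim. Lett., 5 (2011), pp. 191–194.

[4] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[5] K. Böröczky, Jr., and G. Wintsche, *Covering the sphere by equal spherical balls*, in Discrete and Computational Geometry: The Goodman–Pollack Festschrift, Springer, Berlin, 2003, pp. 235–251.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

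[7] C. Davis, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[8] M. Dodangeh, L. N. Vicente, and Z. Zhang, *On the optimal order of worst case complexity of direct search*, Optim. Lett., 10 (2016), pp. 699–708.

[9] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, John Wiley & Sons, New York, 1978.

[10] W. Hare, G. Jarry-Bolduc, and C. Planiden, *Nicely structured positive bases with maximal cosine measure*, Optim. Lett., 17 (2023), pp. 1495–1515.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[12] A. W. Marshall and I. Olkin, *Scaling of matrices to achieve specified row and column sums*, Numer. Math., 12 (1968), pp. 83–90.

[13] Á. D. Martínez and O. Ortega-Moreno, *A solution to the polarization problem*, preprint, 2026.

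[14] G. Nævdal, *Positive bases with maximal cosine measure*, Optim. Lett., 13 (2019), pp. 1381–1388.
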